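# Approximate Control of a One-Dimensional Bose-Einstein Condensate from Every Even Schwartz State by the Trap Frequency Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the one-dimensional cubic Gross-Pitaevskii equation, without the Thomas-Fermi approximation, in a harmonic trap whose frequency is the only control. We prove that, for any nonzero coupling constant, every even Schwartz state can be brought arbitrarily close in $L^2$ to every even state of the same norm, in any prescribed time. The trap remains confining, but no upper bound is imposed on its frequency. In particular, any excited condensate of this class can be transferred to the ground state of an expanded trap with fidelity as close to one as desired. The statement is false without interactions. The proof uses inverse scattering to gather almost all of the mass into a bound state of solitons, from which the target is then built.

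## I. INTRODUCTION

A dilute Bose gas far below its critical temperature is described by a single wavefunction, which obeys the Gross-Pitaevskii equation. Applications such as atom interferometry require this wavefunction to be prepared in a prescribed form. The simplest instrument available for the purpose is the frequency of the harmonic trap.

The best understood task is fast expansion without final excitation. Such shortcuts to adiabaticity were designed for condensates in [1] and realized in [2]. Stefanatos and Li [3] found the fastest monotone expansion with bounded frequency in the Thomas-Fermi regime, and a variational treatment of finite coupling was given in [4]. These protocols start from the ground state and follow rescaled copies of one profile. In one dimension, at constant coupling, such copies solve the equation only approximately. Can the frequency alone complete the transfer for the actual equation? Can it remove excitations that are already present?

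Without interactions the trap frequency is a very weak control, since Gaussian states remain Gaussian [5]. For nonlinear equations, local exact controllability is known near the ground state of a condensate in a box of variable length [6], and the phase can be controlled on $\mathbb R^d$ by several fields [7]. Global approximate controllability was obtained for the logarithmic equation in [8]. Global results for power nonlinearities on tori appeared recently in [9], [10], [11]. These global results use several control potentials, which generate arbitrary phase multiplications, and they treat the nonlinearity as a perturbation. That approach is unavailable here, because everything beyond quadratic dynamics must come from the interaction.

In this article we answer both questions affirmatively, in the sense of $L^2$ approximation, for even Schwartz initial states and frequencies without an upper bound. To our knowledge, no global controllability theorem was previously available for this system.

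There are two main difficulties. First, the sign of the interaction cannot be reversed. Second, the evolution is not an isometry. Even if every target could be approached from the ground state, time reversal would not show that a given excited state can be brought back to it. We overcome both by making the trap simulate the integrable *attractive* equation, whatever the sign of the true coupling, and then controlling its solitons.

Several ingredients come from earlier work. Fast dilations and the resulting contraction of time are taken from [5]. Transport of a density by a large phase was used in [8], [9], [12]. Accessibility and the use of a recurrent drift are classical in geometric control [13]. Integrable structure has also been used to design control laws for the periodic nonlinear Schrödinger equation [14].

## II. FORMULATION OF THE PROBLEM IN TERMS OF ELEMENTARY OPERATIONS

In suitable units the wavefunction satisfies

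$$
i\psi_t=-\psi_{xx}+u(t)x^2\psi+g|\psi|^2\psi,\qquad x\in\mathbb R, \tag{1}
$$

where $u=\omega^2/\omega_0^2$ and $g$ is a real constant. A control is *admissible* if it is piecewise constant and $u\ge1$. We write $\|\cdot\|$ for the $L^2$ norm, $\langle f,h\rangle=\operatorname{Re}\int\bar fh$, and $\mathcal S$ for the space of *even* Schwartz functions. Equation (1) is globally well posed in $L^2$. It preserves the norm, parity, and the space $\Sigma=\{f\in H^1:xf\in L^2\}$ [15].

**Theorem 1.** *Let $g\neq0$, let $\psi_0\in\mathcal S$, and let $\psi_1\in L^2(\mathbb R)$ be even, with $\|\psi_0\|=\|\psi_1\|=1$. For all $T,\varepsilon>0$ there is an admissible control such that the solution of (1) starting from $\psi_0$ satisfies $\|\psi(T)-\psi_1\|<\varepsilon$.*

Since parity is conserved, this determines the closure of the reachable set. Frictionless expansion is the case where $\psi_1$ is the ground state of a weaker trap, to which one switches at time $T$.

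We reduce the theorem to a statement about four operations, called flight, lens, dilation and kick:

$$
U_s=e^{is\partial_x^2},\qquad L_\sigma f=e^{i\sigma x^2}f,\qquad D_\lambda f=\lambda^{1/2}f(\lambda x),\qquad N_\theta f=e^{i\theta|f|^2}f .
$$

Kicks are continuous on $L^2$. Considering separately the points where $|f-h|\le|h|$ and the remaining points gives

$$
\|N_\theta f-N_\theta h\|\le3\left(1+|\theta|\,\|h\|_\infty^2\right)\|f-h\| . \tag{2}
$$

Let $H=-\partial_x^2+x^2$. Then $e^{-2\pi iH}=1$, and $\hat f=e^{-i\pi H/4}f$ is the Fourier transform of $f$ up to a constant phase.

Let $\mathcal R$ be the set of states that can be approached arbitrarily closely from $\psi_0$ by admissible controls of arbitrarily short duration. It is closed and contains $\psi_0$.

**Proposition 1.** *The set $\mathcal R$ is invariant under all $U_s$, $L_\sigma$, $D_\lambda$ and $e^{-isH}$, and under $N_{-g\theta}$ for $\theta\ge0$.*

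*Proof.* Call a continuous map *instantaneous* if controls of arbitrarily short duration take each even unit vector arbitrarily close to its image. Compositions and continuous pointwise limits of such maps are instantaneous, and they preserve $\mathcal R$.

Let $\Phi^g_s$ be the flow of (1) for $u=1$. The Strichartz estimates give

$$
\|\Phi_s^gf-e^{-isH}f\|\le C|g|\qquad(\|f\|=1,\ |g|\le1,\ 0\le s\le4\pi).
$$

The control $u=\lambda^4$, applied for a time $s/\lambda^2$, produces $D_\lambda\Phi_s^{g/\lambda}D_\lambda^{-1}$. Thus $P_\lambda(s)=D_\lambda e^{-isH}D_\lambda^{-1}$ is realized with vanishing error in vanishing time as $\lambda\to\infty$. Now

$$
P_\lambda(2\pi-\sigma/\lambda^2)\to L_\sigma\ \text{ strongly},\qquad P_{\mu\lambda}(\pi/4)P_\lambda(7\pi/4)=D_{\mu^2},
$$

so lenses and dilations are instantaneous. After conjugation by dilations, $\Phi_s^{g/\lambda}$ can be approximated in a time arbitrarily close to $s/\lambda^2$. Hence $e^{-isH}$ is instantaneous. So is every $U_s$, because $e^{-itH}=L_{-s}D_{1/\cos2t}U_s$ for $s=\frac12\tan2t$ and $|t|<\pi/4$.

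Finally let $f\in\Sigma$ and $h=\lambda\theta/n$. The state $(e^{ihH}\Phi_h^{g/\lambda})^nf$ can be approached from $f$ in a time close to $\theta/\lambda$. It is the value at time $\theta$ of the solution of

$$
i\dot f=g\,e^{i\sigma H}\left(|e^{-i\sigma H}f|^2e^{-i\sigma H}f\right),
$$

where $\sigma$ is a function of time with values in $[0,h]$. This is an ordinary differential equation in the algebra $\Sigma$. By Gronwall's inequality its solution at time $\theta$ tends to $N_{-g\theta}f$ as $n\to\infty$. Since $\lambda$ is arbitrary and exactly reachable states lie in $\Sigma$, continuity of the kick completes the proof. ∎

Let $\mathcal W$ be the *weak* closure in $L^2$ of $\mathcal R$ if $g<0$, and of its complex conjugate if $g>0$.

**Proposition 2.** *The set $\mathcal W$ is invariant under the linear operations of Proposition 1 and under $N_\theta$ for $\theta\ge0$. The set $\mathcal W\cap\mathcal S$ is invariant under the forward flow of*

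$$
iq_t+q_{xx}+2|q|^2q=0 . \tag{3}
$$

*Proof.* The linear operations are weakly continuous. Let $f_n\rightharpoonup f$, with $f_n$ in $\mathcal R$ or its conjugate. By local smoothing [16], $U_sf_n$ is bounded in $L^2_{\rm loc}(ds;H^{1/2}_{\rm loc})$, and its $s$-derivative is bounded in $H^{-2}$. A subsequence therefore converges to $U_sf$ for almost every $(s,x)$. For almost every $s$ it follows that $N_\theta U_sf_n\rightharpoonup N_\theta U_sf$. Letting $s\to0$ gives $N_\theta f\in\mathcal W$. The last assertion follows from the convergence of the splitting $(U_{t/n}N_{2t/n})^n$ in $H^1$. ∎

In the next section we solve the following problem.

**Problem 1.** *Show that $\mathcal W$ contains every even unit vector.*

This implies Theorem 1. Weak convergence of unit vectors to a unit vector is strong, so $\mathcal R$ is then the whole even unit sphere. We approach $\Phi^g_{-T}\psi_1$ in a very short time and keep $u=1$ until time $T$.

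## III. SOLUTION

Put $\mathcal V=\{q\in\mathcal W\cap\mathcal S:\|q\|=1\}$, which is nonempty. Parts A and B show that $\mathcal V$ contains states with nondegenerate scattering data. Part C turns such a state into a bound state of solitons. Part D connects all bound states, and Part E reaches the target from them.

### A. A rank condition

In this part kicks of both signs are used as an analytical device. A *word* is a finite composition of maps $U_s$ and $N_\theta$ with $s,\theta\in\mathbb R$. Words are symplectic diffeomorphisms of $\mathcal S$, and their differentials extend to tempered distributions. With $Q=\frac14\int|q|^4$ and $W$ a word, the flow $W^{-1}N_\epsilon W$ has generator $i\nabla(Q\circ W)$.

**Definition 1.** An even tempered distribution $Y$ is *invisible* at $q\in\mathcal S$ if $d(Q\circ W)(q)Y=0$ for every word $W$.

If $Y$ is invisible at $q$, then $dW(q)Y$ is invisible at $Wq$.

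**Proposition 3.** *If $q\ne0$, every distribution invisible at $q$ is a real multiple of $iq$.*

*Proof.* Write $\rho=|q|^2$, $r=\rho''$, $p=\rho\,(r')^2$ and $\delta\rho=2\operatorname{Re}(\bar qY)$.

*Step 1: local functionals.* Consider the Lie algebra generated by $Q$ and $K=\int|q'|^2$ under the Poisson bracket, and its ideal $\mathfrak I$ generated by $Q$. This ideal is spanned by derivatives of functionals $Q\circ W$ with respect to the parameters of $W$. Hence $dI(q)Y=0$ for $I\in\mathfrak I$ and $Y$ invisible. We claim that $\mathfrak I$ contains

$$
I_{k,G}=\int\rho^2p^{3k}G(r)\,dx
$$

for every integer $k\ge0$ and every polynomial $G$.

Let $v=\operatorname{Im}(q_x/q)$. A flight obeys

$$
\rho_s=-2(\rho v)',\qquad v_s=-2vv'+\left((\sqrt\rho)''/\sqrt\rho\right)'.
$$

Thus $\partial_s^n\int\rho^2$ at $s=0$ has degree at most $n$ in $v$ and its derivatives. Its part of degree $n$ is obtained by dropping the last term, in which case the method of characteristics gives $\int\rho^2(1+2sv')^{-1}$ for the value at time $s$. A kick replaces $v$ by $v+\theta\rho'$. Therefore $\partial_\theta^n\partial_s^nQ(U_sN_\theta q)$ at $s=\theta=0$ is a nonzero multiple of $\int\rho^2r^n$. The computation is valid for a Gaussian times a polynomial without real zeros, and the identity extends by density. This settles $k=0$.

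For the induction, let $\varphi_1,\varphi_2$ be the variational derivatives of $I_{k,G_1},I_{0,G_2}$ with respect to $\rho$. Then

$$
\varphi_1'=(1-6k)\rho^2p^{3k}(r')^3G_1^{(4)}(r)+\text{terms with lower derivatives of }G_1 .
$$

The double bracket of these two functionals with $K$ is a nonzero multiple of

$$
\int\rho\varphi_1'\varphi_2'=\sum_{i,j\le4}\int c_{ij}\,G_1^{(i)}(r)G_2^{(j)}(r),\qquad c_{44}=(1-6k)\rho^2p^{3k+3}.
$$

By linearity we may replace $G_1(r_1)G_2(r_2)$ by $(r_1-r_2)^8G(r_1)$. Only $i=j=4$ survives on the diagonal, and we obtain $I_{k+1,G}$. This proves the claim. By polynomial approximation, $dI_{k,G}(q)Y=0$ for all smooth $G$.

*Step 2: no nonzero invisible distribution has finite support.* Fix a regular value $r_0<0$ in the range of $r$. Its preimage consists of points $\pm x_1,\dots,\pm x_n$ with $x_i>0$, and $\rho>0$ at these points. If $Y$ is smooth and invisible, Step 1 with $k=0$ and $G$ concentrating at $r_0$ gives

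$$
\sum_{r(x)=r_0}\frac1{|r'|}\left[2\rho\,\delta\rho-\left(\frac{\rho^2\,\delta\rho''}{r'}\right)'\right]=0 . \tag{4}
$$

Suppose that an invisible $Y\ne0$ has finite support. Let $m$ be its order, and let $y_j$ be the points at which this order is attained. For small $t>0$ apply (4) to $U_tq$ and the smooth function $U_tY$. The preimages of $r_0$ depend smoothly on $t$. The leading terms have size $t^{-m-7/2}$ and arise when all derivatives fall on the factors $e^{i(x-y_j)^2/4t}$.

Consequently a real trigonometric polynomial in $1/t$, with frequencies $(\pm x_i-y_j)^2/4$, tends to zero as $t\to0$. The largest frequency comes from exactly two pairs of points, which are mirror images. By evenness their coefficients are equal, and they are nonzero because $q(x_i)\neq0$. This is a contradiction.

By duality, the vectors $i\nabla(Q\circ W)(q)$ span all 4-jets at $x_1,\dots,x_n$. Composing finitely many flows $W^{-1}N_\epsilon W$, we can therefore change these jets in any sufficiently small way, while staying close to $q$ in $\mathcal S$. The proposition is invariant under words. Changing only third and fourth derivatives, we may thus assume that

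$$
p(x_1),\dots,p(x_n)\ \text{are distinct},\qquad \rho'\rho''''\ne\rho''\rho'''\ \text{ at }x_1 . \tag{5}
$$

*Step 3: the local form of $Y$.* Now let $Y$ be any invisible distribution. Use $r$ as a coordinate near each $x_i$. Let $p_i(r)$ and $\mu_i(r)$ be the values of $p$ and $\rho^2/|r'|$ on that branch. For $G$ supported near $r_0$,

$$
I_{k,G}=2\int G(r)\sum_i\mu_ip_i^{3k}\,dr .
$$

So the variation of $\sum_i\mu_ip_i^{3k}$ along $Y$ vanishes, as a distribution in $r$. For $0\le k<2n$ these equations form a confluent Vandermonde system with distinct nodes $p_i^3$. Hence $\mu_1$ and $p_1$ have zero variation. Since $p^2/\mu=|r'|^5$, the quantities $r'$ and $\rho$ also have zero variation at fixed $r$.

The variation of a quantity $f$ at fixed $r$ is $\delta f-\beta f'$, where $\beta=\delta\rho''/r'$. Taking $f=r'$ gives $\beta'=0$, and taking $f=\rho$ gives $\delta\rho=\beta\rho'$.

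The same argument applies after a short flight. Writing $q,Y$ for $U_tq,U_tY$, we obtain, on a rectangle around $(t,x)=(0,x_1)$,

$$
Y=\beta(t)q_x+i\gamma(t,x)q,\qquad\beta,\gamma\ \text{real}.
$$

Insert this in the free Schrödinger equation and multiply by $\bar q$. With $\omega=\dot\beta+2\gamma_x$, the imaginary and real parts give

$$
\omega\rho=f(t),\qquad\gamma_t=-\omega v
$$

for some function $f$. Eliminating $\gamma$ and using the continuity equation, we find

$$
\dot f+4fv_x=\ddot\beta\rho . \tag{6}
$$

At a fixed time, apply $N_\theta$ and repeat the argument from the new pair. The functions $\rho,\beta,\gamma$ are unchanged at that instant. So are $f$ and $\dot\beta$, since $2\gamma_x=f/\rho-\dot\beta$ and $\rho$ is not constant. But $v$ becomes $v+\theta\rho'$. Subtracting the two versions of (6) shows that $f\rho''$ is a linear combination of $1$ and $\rho$. By (5), $f=0$.

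It follows that $\beta=\beta_0+\beta_1t$ and $\gamma=\gamma_0-\beta_1x/2$. Thus $Y$ agrees on a rectangle with the global free solution

$$
(\beta_0+\beta_1t)q_x+i(\gamma_0-\beta_1x/2)q .
$$

By Holmgren's theorem [17, §8.6] they agree for all $x$. Taking even parts gives $Y=i\gamma_0q$. ∎

We now return to kicks of the available sign.

**Corollary 1.** *Let $\Lambda$ be a smooth real function on a neighborhood in $\mathcal S$ of $q\in\mathcal V$. If $\Lambda$ vanishes at all nearby points of $\mathcal V$, then $d\Lambda(q)$ is a multiple of $\langle q,\cdot\rangle$.*

*Proof.* For any word $W$, the map $W^{-1}N_\epsilon W$ is a product of factors $U_{-s_j}N_{\theta_j}U_{s_j}$. Regard the $\theta_j$ as independent. The value of $\Lambda$ on the image of $q$ vanishes for small $\theta_j\ge0$, so it is flat at $\theta=0$.

Let $W_\tau$ be $W$ with all kick parameters multiplied by $\tau$. The function $\tau\mapsto d\Lambda(q)\,i\nabla(Q\circ W_\tau)(q)$ is then flat at zero. It is also real analytic, since kicks are entire in $(\theta,q,\bar q)$. Hence it vanishes at $\tau=1$. So $i\nabla\Lambda(q)$ is invisible, and Proposition 3 applies. ∎

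### B. Scattering data

We recall standard facts about the Zakharov-Shabat problem [18], [19],

$$
v_x=\begin{pmatrix}-i\zeta&q\\-\bar q&i\zeta\end{pmatrix}v,\qquad\zeta=\xi+i\eta,\quad\eta\ge0,\quad q\in L^1\cap L^2 . \tag{7}
$$

Let $v^-\sim e^{-i\zeta x}(1,0)$ at $-\infty$ and $v^+\sim e^{i\zeta x}(0,1)$ at $+\infty$. Put $F=e^{i\zeta x}v^-$ and $a=\det(v^-,v^+)=F_1(+\infty)$. The function $a$ is analytic and tends to $1$ at infinity. For Schwartz $q$ it is smooth up to the real axis.

At a zero of $a$ one has $v^-=bv^+$. The zeros $\zeta_j=\xi_j+i\eta_j$ with $\eta_j>0$ are the *eigenvalues*, and we call $\eta_j$ their *heights*. They satisfy $\eta_j\le\|q\|_\infty$ and $4\sum\eta_j\le\|q\|^2$. Multiplying $q$ by $e^{-2isx}$ shifts the zeros by $s$, and replacing $q$ by $\lambda q(\lambda x)$ multiplies them by $\lambda$. The flow (3) preserves $a$ and multiplies $b_j$ by $e^{4i\zeta_j^2t}$.

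For even $q$,

$$
a(-\bar\zeta)=\overline{a(\zeta)},\qquad a(i\eta)=|F_1(0,i\eta)|^2-|F_2(0,i\eta)|^2, \tag{8}
$$

and $|b|=1$ at zeros on the imaginary axis.

Differentiating a Wronskian gives, for $\tilde q=q+h$,

$$
a_{\tilde q}-a_q=\int\left(h\,\tilde v_2^-v_2^++\bar h\,\tilde v_1^-v_1^+\right)dx .
$$

We have $(|F|^2)_x=-4\eta|F_2|^2$, and a mirror identity for $v^+$. Hence $|F|\le1$ and

$$
|a_{q+h}-a_q|\le\min\left(\|h\|_{L^1},\ \eta^{-1/2}\|h\|\right). \tag{9}
$$

The same bound holds for each component of $F(0,\zeta)$. The Wronskian formula also shows that, at a zero of $a$, for even $h$ and $c\in\mathbb C$,

$$
\operatorname{Re}\left(c\,da(\zeta)h\right)=\operatorname{Re}\int_0^\infty h\,e^{-2\eta x}\left[cb\,e^{2i\xi x}+\overline{(c/b)}\,e^{-2i\xi x}+o(1)\right]dx . \tag{10}
$$

Here $o(1)$ refers to $x\to\infty$, and it is exponentially small if $q$ decays exponentially.

Distinct eigenvalues and nonzero constants $b_j$ determine a unique reflectionless potential, called a *multisoliton*. It is a Schwartz function with exponential decay and depends smoothly on these data. It satisfies $a=\prod(\zeta-\zeta_j)/(\zeta-\bar\zeta_j)$ and $\|q\|^2=4\sum\eta_j$.

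We use soliton resolution in the following form.

**Theorem 2** (Borghese, Jenkins and McLaughlin [20]). *Let $q(t)$ be a Schwartz solution of (3) for which all zeros of $a$ are simple and nonreal. There are times $t_n\to\infty$ such that*

$$
q(t_n)=\sum_\xi\chi_\xi(\cdot+4\xi t_n)+r_n,\qquad\|r_n\|_\infty\to0, \tag{11}
$$

*where $\chi_\xi$ is a multisoliton whose eigenvalues are those of $q$ with real part $\xi$, and $\chi_\xi=0$ if there are none.*

The expansion in [20] has error $O(t^{-1/2})$ in each cone $|x|\le Ct$. Each group of solitons with a common velocity is quasiperiodic in its own frame, so it converges along a subsequence. Outside the cone $|q|^2=O(1/C)$, because $\|xq\|=O(t)$ and $\|q_x\|=O(1)$. Note that $q(t_n)\rightharpoonup\chi_0$.

**Definition 2.** A state $q\in\mathcal S$ is *generic* if all zeros of $a$ are simple and nonreal, and two distinct eigenvalues have the same height only when they form a pair $\zeta,-\bar\zeta$.

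**Proposition 4.** *Generic elements of $\mathcal V$ are dense in $\mathcal V$ for the Schwartz topology.*

*Proof.* We first show that, for almost every $\kappa>0$, the real zeros of $a_{\kappa q}$ have finite order. For real $\xi$, the function $\kappa\mapsto a_{\kappa q}(\xi)$ extends to an entire function that equals $1$ at zero and is bounded by $e^{|\kappa|\|q\|_{L^1}}$. Fix $C$. By the Jensen and Harnack inequalities there are $n$ and $c>0$, independent of $\xi$, with the following property. This function has at most $n$ zeros in $|\kappa|\le2C$, and its modulus on $|\kappa|\le C$ is at least $c\min(1,d)^n$, where $d$ is the distance to those zeros.

Suppose that $0<\kappa\le C$ and that $a_{\kappa q}$ is flat somewhere in $[-C,C]$. Then it is $O(h^{2n})$ at the nearest point of the grid $h\mathbb Z$. So $\kappa$ lies within $O(h^2)$ of one of $O(1/h)$ points. Letting $h\to0$ proves the assertion.

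The zeros for $D_\lambda q$ are $\lambda$ times those for $\lambda^{-1/2}q$. After an arbitrarily small dilation there are therefore finitely many real zeros, each of finite order.

Next, none of the following degeneracies can persist at all nearby points of $\mathcal V$.

1. *A real zero $\zeta_0$ of order $n$.* Let $\zeta(\tilde q)$ be the nearby real zero of $\operatorname{Re}[a_{\tilde q}^{(n-1)}/a_q^{(n)}(\zeta_0)]$. Take $\Lambda=\operatorname{Re}a_{\tilde q}(\zeta(\tilde q))$ if $n\ge2$, and $\Lambda=\operatorname{Im}[a_{\tilde q}(\zeta(\tilde q))/a_q'(\zeta_0)]$ if $n=1$.
2. *An eigenvalue of order $n\ge2$.* Take for $\Lambda$ the real part of $a_{\tilde q}$ at the nearby zero of $a_{\tilde q}^{(n-1)}$.
3. *Two simple eigenvalues with nonnegative real parts and equal heights.* Take for $\Lambda$ the difference of their heights.

Persistence would make $\Lambda$ vanish on $\mathcal V$ near $q$. By Corollary 1, $d\Lambda$ would be a multiple of $\langle q,\cdot\rangle$. Each $\Lambda$ vanishes along the curve $\lambda q(\lambda x)$, whose mass has nonzero derivative. So we would have $d\Lambda=0$.

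However, $d\Lambda$ is a sum of one or two terms of the form (10) with $c\ne0$, and two such terms have different values of $|\xi|$. When $\xi=0$, (8) shows that $c$ is real, and the bracket in (10) tends to $2cb$. Thus $d\Lambda\ne0$.

We can therefore remove the degeneracies by arbitrarily small moves within $\mathcal V$. By Rolle's theorem, a real zero of order $n$ splits into real zeros of total order at most $n$. Each move of the first kind thus lowers the sum of the squares of the orders, and finitely many moves remove all real zeros. The number of eigenvalues is then finite and locally constant. Finitely many moves of the other two kinds finish the proof. ∎

### C. From the initial state to a bound state

We first put almost all of the mass into solitons. The limiting density below is the classical semiclassical one [18].

**Proposition 5.** *For $q\in\mathcal V$, the eigenvalues of $D_\lambda q$ satisfy $4\sum\eta_j\to1$ as $\lambda\to0$.*

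*Proof.* Put $\kappa=\lambda^{-1/2}$ and consider the potential $\kappa q$ at $\zeta=\kappa z$, where $\operatorname{Im}z>0$ and $\operatorname{Re}z\ne0$. Let $w=(z^2+|q|^2)^{1/2}$ with $\operatorname{Im}w>0$, and let $m_0=-i\bar q/(z+w)$. The difference $d=F_2/F_1-m_0$ satisfies

$$
d'=\kappa(2iwd-qd^2)-m_0',\qquad d(-\infty)=0 .
$$

Since $\operatorname{Im}w$ is bounded below, a continuity argument gives $\|d\|_\infty=O(1/\kappa)$. From $(\log F_1)'=\kappa q(m_0+d)$ we obtain

$$
\kappa^{-1}\log|a_{\kappa q}(\kappa z)|\longrightarrow\int\operatorname{Im}(w-z)\,dx .
$$

The functions on the left are subharmonic and nonpositive. They therefore converge in $L^1_{\rm loc}$, and their Riesz measures converge vaguely in the open upper half-plane [17, §4.1].

For fixed $x$, the Riesz measure of $\operatorname{Im}(w-z)$ is $\pi^{-1}y(|q|^2-y^2)^{-1/2}dy$ on the segment $z=iy$, $0<y<|q|$. Its first moment is $|q|^2/4$. The first moment of the Riesz measure on the left is the sum of the heights for $D_\lambda q$. Thus $\liminf4\sum\eta_j\ge1$, and the opposite bound always holds. ∎

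**Definition 3.** A *bound state* is an even multisoliton whose eigenvalues are simple and purely imaginary.

Eigenvalues off the imaginary axis describe pairs of solitons that escape, and their mass would be lost in a weak limit. We recover them one pair at a time with a weak lens.

**Proposition 6.** *For every $\varepsilon>0$, the set $\mathcal W$ contains a bound state of mass greater than $1-\varepsilon$.*

*Proof.* By Propositions 4 and 5, for some $\delta>0$ there are generic $q\in\mathcal V$ with

$$
4\sum(\eta_j-\delta)_+>1-\varepsilon . \tag{12}
$$

Among them choose one with the largest number $\nu$ of imaginary eigenvalues of height greater than $\delta$. This is possible because $\nu\le1/(4\delta)$. We show that all its eigenvalues of height greater than $\delta$ are imaginary. The weak limit $\chi_0$ in (11) is then the required bound state.

Consider the states $q_n^s=L_{-s/(4t_n)}q(t_n)\in\mathcal V$. If $s_n\to s$, then along a subsequence $q_n^{s_n}$ has a decomposition (11) with profiles $\chi_\xi^s=e^{2is\xi x}\chi_\xi$, up to constant phases. Their eigenvalues are $(1-s)\xi_j+i\eta_j$. Along a further subsequence, locally uniformly for $\eta>0$,

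$$
a_{q_n^{s_n}}\to e_1\prod_\xi a_{\chi^s_\xi},\qquad F_{q_n^{s_n}}(0,\cdot)\to e_2\Big(\prod_{\xi>0}a_{\chi^s_\xi}\Big)F_{\chi_0}(0,\cdot), \tag{13}
$$

where $e_1,e_2$ are analytic and have no zeros.

To prove (13), take $\ell_n\to\infty$ slowly. By (9) we may make the potential equal to each profile within distance $\ell_n$ of its center, zero between distances $\ell_n$ and $2\ell_n$, and equal to the remainder elsewhere. Each empty interval multiplies $F_2$ by $e^{2i\zeta\ell_n}\to0$. The evolution of $F$ is contractive, so each of the finitely many pieces multiplies $F_1$ by its own function $a$, up to $o(1)$. The pieces formed from the remainder tend to zero in $L^\infty$, so their eigenvalues approach the real axis. Their limiting functions $a$ are not identically zero, by (9) for large $\eta$. By Hurwitz's theorem they have no zeros. This proves (13).

Suppose now that $q$ has an eigenvalue $\xi_*+i\eta_*$ with $\xi_*>0$ and $\eta_*>\delta$. Genericity gives $a_{\chi_0}(i\eta_*)\ne0$. By (8), one component $F_l$ of $F_{\chi_0}(0,i\eta_*)$ has strictly larger modulus than the other. Choose a closed disc centered at $i\eta_*$ on which this remains true. Take it so small that it lies above height $\delta$ and meets no other height of $q$.

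Restrict $s$ to a small closed interval centered at $1$. By (13), for large $n$ the component $F_l(0,\cdot)$ of $q_n^s$ has exactly one zero in the disc. This zero depends continuously on $s$ and is uniformly close to $(1-s)\xi_*+i\eta_*$. Hence it lies on the imaginary axis for some $s=s_n$.

At that point the other component is nonzero. By (8), $a_{q_n^{s_n}}$ there has the sign opposite to that of $a_{\chi_0}(i\eta_*)$. On the other hand, let $\eta$ be fixed and different from all heights of $q$. Then (8) and (13) show that $a_{q_n^{s_n}}(i\eta)$ eventually has the sign of $a_{\chi_0}(i\eta)$. So the $\nu$ original sign changes above height $\delta$ persist, and two more appear in the disc.

By the first limit in (13), the state $q_n^{s_n}$ satisfies (12) for large $n$. A nearby generic element of $\mathcal V$ satisfies (12) and has at least $\nu+2$ imaginary eigenvalues above height $\delta$. This contradicts the choice of $q$. ∎

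### D. From one bound state to all of them

Bound states with $N$ eigenvalues form a family $q_{\eta,\vartheta}$, where $\eta_1>\dots>\eta_N>0$ and $b_j=e^{i\vartheta_j}$. These parameters are action-angle variables [19]:

$$
i\nabla\eta_j=-\tfrac12\partial_{\vartheta_j}q,\qquad\sum_j\partial_{\vartheta_j}q=-iq . \tag{14}
$$

The flow (3) is $\dot\vartheta_j=-4\eta_j^2$. By (14), the operation $U_{-s}N_\theta U_s$ changes $\eta_j$ at the rate

$$
V_j(s)=\tfrac12\partial_{\vartheta_j}Q(U_sq_{\eta,\vartheta})\qquad\text{at }\theta=0 . \tag{15}
$$

**Proposition 7.** *At every bound state, the vectors $V(s)$, $s\in\mathbb R$, span the hyperplane $\sum V_j=0$.*

*Proof.* By (14) they lie in this hyperplane. If they do not span it, then $w\cdot V(s)\equiv0$ for some $w\ne0$ with $w_N=0$. Put $Y=\sum w_j\partial_{\vartheta_j}q$ and $\mu=2\eta_N$.

By (10), $\nabla\eta_j=e^{-2\eta_j|x|}(c_j+O(e^{-\epsilon|x|}))$ with $c_j\ne0$. Hence $Y\ne0$, and for some $\epsilon>0$ and $c_0\ne0$,

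$$
q=e^{-\mu|x|}\left(c_0+O(e^{-\epsilon|x|})\right),\qquad Y=O(e^{-(\mu+\epsilon)|x|}). \tag{16}
$$

Let $A(c,y)=q(c+y)q(c-y)$, and let $B$ be its variation along $Y$. The kernel of $U_s$ gives

$$
Q(U_sq)=\frac{C}{|s|}\iiint e^{i(y^2-z^2)/2s}A(c,y)\overline{A(c,z)}\,dc\,dy\,dz,\qquad C>0 .
$$

The variation of this expression vanishes for all $s\ne0$. By uniqueness of the Fourier transform, for every $R>0$,

$$
\iint\left[B(c,y)\overline{A(c,z)}+A(c,y)\overline{B(c,z)}\right]\frac{dc\,dz}{y}=0,\qquad y=\sqrt{R^2+z^2}.
$$

Both $A(c,y)$ and $B(c,y)$ are $O(e^{-2\mu\max(|c|,|y|)})$. The region $|c|>R/2$ therefore contributes exponentially less than $e^{-2\mu R}$. On $|c|\le R/2$ we apply (16) to the factors evaluated at $(c,y)$. For some $\epsilon'>0$ the result is

$$
\int k_R(z^2)\overline{\beta(z)}\,dz=O(e^{-\epsilon'R}),\qquad k_R(t)=\frac{R\,e^{-2\mu(\sqrt{R^2+t}-R)}}{\sqrt{R^2+t}}, \tag{17}
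$$

where $\beta(z)=\int B(c,z)\,dc=2(Y*q)(2z)$.

The function $\beta$ is even and decays exponentially. It is nonzero, since the Fourier transforms of $Y$ and $q$ are nonzero analytic functions. Let $2n$ be the order of its first nonvanishing moment. For $t\ge0$ and $R\ge1$ we have $|k_R^{(j)}(t)|\le C_jR^{-j}$, and $k_R^{(n)}(0)\sim(-\mu/R)^n$. By Taylor's formula, the left side of (17) is asymptotic to a nonzero multiple of $R^{-n}$. This is a contradiction. ∎

**Proposition 8.** *The set $\mathcal W$ contains every bound state of mass one.*

*Proof.* Fix $N$. Let $\mathcal E$ be the set of $\eta$ for which some $q_{\eta,\vartheta}$ belongs to $\mathcal W$. It is bounded, and it is closed in the open cone $\eta_1>\dots>\eta_N>0$.

Apply to such a state finitely many operations $U_{-s_l}N_{\theta_l}U_{s_l}$ with small $\theta_l\ge0$. By (8) and (9), the result has $N$ simple imaginary eigenvalues and no other zeros of $a$. Their heights $\eta(\theta)$ are real analytic in $\theta$. Theorem 2 and weak closedness give $\eta(\theta)\in\mathcal E$.

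We first show that $\mathcal W$ contains the whole torus over each $\eta\in\mathcal E$. Choose the $s_l$ so that the $V(s_l)$ span the hyperplane, and let $n\in\mathbb Z^N\setminus\{0\}$. If $\sum n_j\eta_j^2=0$, the vector $(n_j\eta_j)$ cannot have all its components equal. Then $\sum n_j\eta_j(\theta)^2$ has nonzero differential at zero. In all cases this analytic function is not identically zero.

For almost all small $\theta\ge0$, the frequencies $\eta_j(\theta)^2$ are therefore rationally independent. The forward flow (3) is then dense in the torus over $\eta(\theta)$, so that torus lies in $\mathcal W$. Letting $\theta\to0$ proves the assertion.

By (15), $w\cdot V(s)$ has mean zero over the torus. If the components of $w$ are not all equal, Proposition 7 shows that it is positive for some $s$ and $\vartheta$. Consequently, at a maximum over $\mathcal E$ of a smooth function, all components of its gradient are equal.

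Let $\eta^*$ be a point of the cone with the same sum as some point of $\mathcal E$. Put $d_j=\eta_j-\eta_{j+1}$, with $\eta_{N+1}=0$, so that $\sum\eta_j=\sum jd_j$. For $C>0$ the function

$$
\sum_jjd_j^*\log d_j-C\Big(\sum_j\eta_j-\sum_j\eta_j^*\Big)^2
$$

attains its maximum on $\mathcal E$. At the maximum, the gradient condition says that $d_j^*/d_j$ is independent of $j$, so $\eta$ is proportional to $\eta^*$. As $C\to\infty$, the sum of its components tends to that of $\eta^*$. Hence $\eta^*\in\mathcal E$.

Thus, if $\mathcal W$ contains one bound state, it contains all those with the same mass and the same $N$. Among them is

$$
N\beta\operatorname{sech}\beta x, \tag{18}
$$

which has heights $(N-j+\frac12)\beta$ and mass $2N^2\beta$ [21]. The functions (18) of a given mass are dilates of one another, for all values of $N$. By Proposition 6 and closedness, $\mathcal W$ contains those of mass one, and hence every bound state of mass one. ∎

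### E. From bound states to the target

We next use a bound state with two light and distant satellites. After a Fourier transform the satellites become narrow and fast packets. As they cross the main part of the condensate, they write on it a phase determined by the timing of the kicks.

Let $\chi_*$ be the modulus of the Fourier transform of $\frac12\operatorname{sech}(x/2)$. It is smooth, even, strictly positive and of norm one.

**Proposition 9.** *The set $\mathcal W$ contains every even measurable $f$ with $|f|\le\chi_*$.*

*Proof.* Fix $0<m<1/3$ and put $\eta_0=(1-2m)/4$. Let $\phi$ be the function (18) of mass $m$, with heights $\eta_1,\dots,\eta_N<\eta_0$.

*Step 1: the satellites.* We construct bound states $q_R$ of mass one such that, along a sequence $R\to\infty$,

$$
q_R=\chi+\phi(\cdot-R)+\phi(\cdot+R)+o(1)\quad\text{in }L^2, \tag{19}
$$

where $\chi$ is $2\eta_0\operatorname{sech}2\eta_0x$ times a constant phase.

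Recall the Marchenko equation [19]. It recovers the value of a multisoliton at $x$ from the restriction to $y\ge0$ of $\Omega(2x+y)$, where

$$
\Omega(y)=\sum C_je^{i\zeta_jy},\qquad C_j=b_j/a'(\zeta_j).
$$

The only operator to be inverted is $1+\Gamma^*\Gamma\ge1$, where $\Gamma$ is the Hankel operator with this kernel. The recovered value is therefore continuous in the kernel, for any exponentially weighted supremum norm.

Give $q_R$ the heights $\eta_0$ and $\eta_j\pm\epsilon_j$, $1\le j\le N$. As the $\epsilon_j$ tend to zero, the product formula for $a$ gives $|a'(i\eta_j\pm i\epsilon_j)|\sim k_j\epsilon_j$ with constants $k_j>0$, while $|a'(i\eta_0)|$ has a positive limit. Let $C_j$ be the constants of $\phi$ and choose

$$
\epsilon_j=\frac{2e^{-2\eta_jR}}{k_j|C_j|}.
$$

Choose the angles so that both constants of the $j$-th pair have the argument of $C_j$. Then $\Omega_{q_R}(2R+\cdot)\to\Omega_\phi$ with an exponential weight on each right half-line. So $q_R(\cdot+R)\rightharpoonup\phi$, and by evenness $q_R(\cdot-R)\rightharpoonup\phi$. Any weak limit $\chi$ of $q_R$ thus satisfies $\|\chi\|^2\le1-2m=4\eta_0$.

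At $\zeta=i\eta_0$ we have $|b|=1$, so $|v^-|\le e^{-\eta_0|x|}$. The identity $a'=-i\int(v_1^-v_2^++v_2^-v_1^+)$ gives $\|v^-\|^2\ge|a'(i\eta_0)|$. These eigenfunctions are bounded in $H^1$. Along a subsequence they converge to a nonzero solution $v$ of (7) with potential $\chi$. Put

$$
z=\frac{|v_1|^2-|v_2|^2}{|v|^2},\qquad w=\frac{2v_1\bar v_2}{|v|^2}.
$$

Then $z^2+|w|^2=1$, and

$$
(\log|v|)'=\eta_0z,\qquad 2\eta_0z'=|\chi+2\eta_0w|^2-|\chi|^2,\qquad w'=-2z(\chi+\eta_0w).
$$

The decay of $v$ forces $z\to\mp1$ along sequences $x\to\pm\infty$. Integration gives

$$
\|\chi\|^2=4\eta_0+\|\chi+2\eta_0w\|^2 .
$$

Hence $\chi=-2\eta_0w$. The equations for $z$ and $w$, together with evenness, now identify $\chi$ as the stated soliton. The three weak limits exhaust the mass, which proves (19).

Constant phase factors preserve the class of bound states, so we may assume that $\hat\chi>0$. This changes $\phi$ only by a constant phase. Applying $e^{-i\pi H/4}$ shows that the distance from $\hat\chi+\hat\phi\,(e^{iRx}+e^{-iRx})$ to $\mathcal W$ tends to zero.

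*Step 2: the crossing.* We use resonant averaging, as in weakly nonlinear geometric optics [22]. Let $\mathcal B$ be the Banach algebra of functions $\Psi(x,y)=\sum_j\Psi_j(x)e^{ijy}$, with $\Psi_j\in L^2\cap C_0$ and norm $\sum_j(\|\Psi_j\|+\|\Psi_j\|_\infty)$. Let $\mathcal B_0$ consist of those $\Psi$ for which the distance from $\Psi(x,Rx)$ to $\mathcal W$ tends to zero along our sequence. It is closed. If $\Psi\in\mathcal B_0$, then the weak limit $\Psi_0$ belongs to $\mathcal W$.

By (2), $\mathcal B_0$ is invariant under positive kicks. Flights $U_s$ with $2Rs\to t$ and $R^2s\equiv\tau\pmod{2\pi}$ show that it is also invariant under

$$
\Psi_j\mapsto e^{-ij^2\tau}\Psi_j(\cdot-jt),\qquad t,\tau\in\mathbb R .
$$

These maps form a strongly continuous group of isometries of $\mathcal B$.

Alternate short translations with small kicks conjugated by $e^{i\tau\partial_y^2}$, letting $\tau$ run rapidly through $[0,2\pi]$. Averaging for ordinary differential equations in $\mathcal B$ retains the cubic terms with $j_1-j_2+j_3=j$ and $j_1^2-j_2^2+j_3^2=j^2$. These are the terms with $j_1=j$ or $j_3=j$. Hence $\mathcal B_0$ is invariant under the forward flow of

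$$
(\partial_t+j\partial_x)\Psi_j=ih(t)\Big(2\sum_k|\Psi_k|^2-|\Psi_j|^2\Big)\Psi_j
$$

for every nonnegative $h\in C_c(0,\infty)$. This system transports the moduli $|\Psi_j|$ and is explicitly solvable. Starting from the state of Step 1 and putting $\theta=\int h$, we obtain

$$
\hat\chi\exp i\Big[\theta\hat\chi^2+2\int h(t)\left(|\hat\phi(x-t)|^2+|\hat\phi(x+t)|^2\right)dt\Big]\in\mathcal W .
$$

*Step 3: arbitrary phases.* Let $N\to\infty$ with $m$ fixed. Then $\hat\chi$ is unchanged and $|\hat\phi|^2$ tends to $m$ times the Dirac mass at zero. Therefore

$$
\hat\chi\exp i\left[\theta\hat\chi^2+2m\,h(|x|)\right]\in\mathcal W,\qquad\theta=\int_0^\infty h . \tag{20}
$$

By approximation this holds for every nonnegative $h\in L^1(0,\infty)$.

Let $\varphi$ be even, real and measurable, and let $\ell>0$. Set $\theta=\pi\ell/m$. On $(0,\ell)$ choose $h$ with values in $[0,\pi/m)$ so that the phase in (20) equals $\varphi$ modulo $2\pi$. Its integral there is at most $\theta$, and we place the remainder beyond $\ell$. Letting $\ell\to\infty$ and then $m\to0$ gives $e^{i\varphi}\chi_*\in\mathcal W$.

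Finally, an even $f$ with $|f|\le\chi_*$ is the average of two such functions. Alternating between them on short, symmetrically placed intervals gives $f$ as a weak limit. ∎

We can now solve Problem 1.

**Proposition 10.** *The set $\mathcal W$ contains every even unit vector.*

*Proof.* Fix an even unit vector $f$ and $\varepsilon>0$. Approximation by step functions provides even real functions $A_0,\varphi\in C_c^\infty$ and a symmetric finite union $E$ of compact intervals such that

$$
A_0\ge0,\qquad\|A_0\|<1,\qquad\|A_0e^{i\varphi}-f\|<\varepsilon,\qquad\|A_0\|_{L^2(\mathbb R\setminus E)}<\varepsilon,
$$

and $A_0^2$ is a positive rational constant on each interval of $E$.

Let $\sigma=A_0^2+(1-\|A_0\|^2)\chi_*^2$. Define an even smooth function $S$ by $\int_0^{S'(x)}\chi_*^2=\int_0^x\sigma$. Then $S'$ is an increasing diffeomorphism of $\mathbb R$ and $\chi_*(S')^2S''=\sigma$.

Take an even smooth cutoff $\omega$, equal to one on $E$ and compactly supported in $\{A_0>0\}$. For a fixed small $\delta>0$, the function $A=(A_0^2-\delta\omega S)^{1/2}$ is smooth and satisfies $A^2<\sigma$. It also satisfies the two bounds involving $\varepsilon$. Put

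$$
f_\lambda=Ae^{i\varphi+i\lambda S}.
$$

Let $J$ be a compact symmetric interval containing $S'(\operatorname{supp}A)$ in its interior. By stationary phase, uniformly for $\xi=S'(x)\in J$,

$$
|D_\lambda\hat f_\lambda(\xi)|=\chi_*(\xi)\frac{A(x)}{\sqrt{\sigma(x)}}+O(\lambda^{-1}).
$$

This is less than $\chi_*(\xi)$ for large $\lambda$. Outside $J$, integration by parts shows that $D_\lambda\hat f_\lambda$ has $L^2$ norm $O(\lambda^{-2})$. By Propositions 2 and 9, $f_\lambda$ lies within $O(\lambda^{-2})$ of $\mathcal W$. By (2), $N_{\lambda/\delta}f_\lambda$ lies within $O(\lambda^{-1})$ of $\mathcal W$.

On $E$ the kick cancels the large phase $\lambda S$:

$$
N_{\lambda/\delta}f_\lambda=Ae^{i\varphi}e^{i\lambda A_0^2/\delta}.
$$

Let $\lambda\to\infty$ through values for which the last factor equals one on $E$. For these values $\|N_{\lambda/\delta}f_\lambda-f\|<3\varepsilon$. Since $\varepsilon$ is arbitrary and $\mathcal W$ is closed, $f\in\mathcal W$. ∎

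This completes the proof of Theorem 1.

## IV. CONCLUSION AND FUTURE WORK

We have shown that the frequency of a harmonic trap suffices to steer an interacting one-dimensional condensate from any even Schwartz state arbitrarily close to any even state of the same norm, in any time. The interaction that prevents exact self-similar expansion also makes this control possible. Within this class of states, the loss of fidelity caused by an imperfect protocol can always be repaired afterwards.

The approximation is in $L^2$, and the small discarded fraction of the mass may carry a large energy. The proof gives no bound on the frequencies or on the number of switchings, so it does not supply a laboratory protocol. It remains open whether the theorem holds in the energy norm, whether it extends to all even initial states of finite energy, and whether it holds in large time under the bound $|u|\le1$ of [3].
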